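# The Price of Averaging in Distributed Ranking of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to rank generative models against data held by $k$ heterogeneous clients is to average one score per client. Wang et al. (2023) proved that this reproduces the centralized ranking for kernel distances, and found that averaging local Fréchet or Wasserstein distances does not. We study what averaging can achieve for these two metrics when the local score may be chosen freely. Suppose that features lie in the unit ball and that the best candidate is within $\delta$ of the pooled data. For the Fréchet distance, we give an explicit score whose average selects a model within $O(\delta\log(k/\delta))$ in every dimension, and we prove that this is optimal. For the Wasserstein distance a dimension-free guarantee also exists, but for fixed $k$ the best possible error is $(\log(1/\delta))^{-\Theta(1)}$. The lower bounds hold for all $k\ge4$. They also cover arbitrary aggregation of per-model reports of any length, provided the reports do not depend on the ordering of the feature coordinates.

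## 1 Introduction

Generative models are usually ranked by their distance from a reference dataset in a feature space. In federated settings, that dataset is divided among clients with different distributions. A natural protocol lets each client score each model and lets the server average the scores. It costs one number per client and model, allows new models to be added without rescoring old ones, and provides an objective for federated training.

Wang et al. (2023) asked when this protocol agrees with evaluation on the pooled data. For the kernel distance (KD), they proved that the averaged and centralized scores differ by a constant. For the Fréchet distance (FD), which underlies FID (Heusel et al., 2017), they showed that the two rankings can disagree. They observed the same for the Wasserstein distance numerically.

The disagreement can be severe. If two clients hold the points $1$ and $-1$, the averaged FD prefers a generator that always outputs $0$ to one that reproduces the pooled data exactly.

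However, clients need not report the metric that the server cares about. The question is therefore whether *some* local score has an average that ranks models nearly as the centralized metric does. We measure this by the worst centralized distance of the selected model when some candidate is within $\delta$ of the pooled data.

| Centralized metric | Dimension-free guarantee with $k\ge4$ clients |
|---|---|
| Kernel distance | $\delta$ (Wang et al., 2023) |
| Fréchet distance | optimum is $\Theta(\min\{1,\ \delta\log(k/\delta)\})$ |
| Wasserstein distance | optimum is between $c\,(\log\frac1\delta)^{-6}$ and $C\,(\log k/\log\frac1\delta)^{1/2}$ |

Our contributions are as follows:

- We construct a local score, with no tuning parameter, whose average equals the centralized FD up to an additive constant and a logarithmic factor.
- We prove that both $\log k$ and $\log(1/\delta)$ are unavoidable for FD.
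- We construct a local score with a dimension-free guarantee for the Wasserstein distance on any bounded metric space.
- We prove that no score has a Wasserstein guarantee polynomial in $\delta$, even with four clients and Euclidean features.

## 2 Related Work

The closest work is Wang et al. (2023). Their Proposition 1 concerns models that receive equal local FD scores but different centralized scores. Our lower bounds produce models that receive equal values under every permutation-invariant score at once. For FD, we determine how different such models can be. We know of no earlier dimension-free guarantee for ranking by FD or Wasserstein distance through averaged per-model scores.

Under regularity conditions, losses whose expectation is always minimized at the mean are Bregman divergences (Banerjee et al., 2005). That theorem concerns the exact minimizer, and does not say how imperfect models are ordered in another metric. Aiyer et al. (2026) show that log-likelihood fails to rank models in total variation.

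Other protocols use more information. Tests tailored to each *pair* of candidates give a factor of three for integral probability metrics (Yatracos, 1985; Aiyer et al., 2026). Rakotomamonjy et al. (2024) compute Wasserstein distances by exchanging intermediate distributions, and Zhang et al. (2021) aggregate discriminator outputs sample by sample. Our lower bounds do not apply to such protocols. Estimating FD from samples (Chen et al., 2026) is a separate problem.

Our proofs borrow several tools. Lemma 2 is a variant of an inequality of Audenaert (2014). Lemma 3 adapts an argument of Flammia and O'Donnell (2024), which uses the distributions of Nussbaum and Szkoła (2009). Each term of our Wasserstein score is the divergence studied by Dupuis and Mao (2022). The last step in the proof of Theorem 4 follows the coset embedding of Khot and Naor (2006).

## 3 Preliminaries

Datasets and models are finitely supported distributions. Unless stated otherwise, they lie in the unit ball of $\mathbb R^d$. Logarithms are natural, and $c$, $C$ and all implied constants are absolute.

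For positive semidefinite matrices, the squared Bures distance is
$$\beta(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(B^{1/2}AB^{1/2})^{1/2}.$$
We use the following standard facts (Bhatia et al., 2019). The function $\sqrt\beta$ is a metric. If $A=YY^\top$ and $Y$ has at least as many columns as rows, then
$$\beta(A,B)=\min\{\|Y-Z\|_F^2:ZZ^\top=B\}.\tag{1}$$
In particular, $\beta(B+E,B)\le\operatorname{tr}E$ for $E\succeq0$. By (1) and Araki and Yamagami (1981),
$$\beta(A,B)\le\|A^{1/2}-B^{1/2}\|_F^2\le2\beta(A,B).\tag{2}$$

For distributions with means $\mu_P,\mu_Q$ and covariances $C_P,C_Q$,
$$\mathrm{FD}(P,Q)=\|\mu_P-\mu_Q\|^2+\beta(C_P,C_Q).$$
We write $W$ for the 1-Wasserstein distance and $\mathrm{KL}$ for relative entropy.

## 4 Ranking by Averaged Scores in Distributed Contexts

Client $i$ holds $P_i$ and has weight $\lambda_i>0$, with $\sum_{i=1}^k\lambda_i=1$. The pooled distribution is $\widehat P=\sum_i\lambda_iP_i$. The centralized score under a metric $\mathcal D$ is $\mathcal D_{\rm all}(Q)=\mathcal D(\widehat P,Q)$.

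An **averaging rule** ranks models by
$$\Phi(Q)=\sum_{i=1}^k\lambda_i\,\varphi_i(P_i,Q),$$
with smaller values preferred. The real-valued functions $\varphi_i$ are arbitrary, and may depend on $d$, $\lambda$ and $\delta$. The **price of averaging** is
$$\omega_k^{\mathcal D}(\delta)=\inf_{\varphi}\ \sup\bigl\{\mathcal D_{\rm all}(Q'):\ \mathcal D_{\rm all}(Q)\le\delta,\ \ \Phi(Q')\le\Phi(Q)\bigr\}.$$
The supremum ranges over dimensions, weights, client data and models. An upper bound therefore applies to candidate sets of any size.

Call $Q$ and $Q'$ **locally indistinguishable** if, for each client $i$, some permutation of the feature coordinates maps $(P_i,Q)$ to $(P_i,Q')$. Every permutation-invariant report, such as FD, KD with a standard kernel, or $W$, is then the same for both models at every client. No aggregation of such reports can separate them.

Such a pair also defeats averaging rules that are not invariant. Summing over all coordinate permutations $\pi$ gives
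$$\sum_\pi\varphi_i(\pi P_i,\pi Q')=\sum_\pi\varphi_i(\pi P_i,\pi Q)\qquad\text{for every } i.$$
Thus $\Phi(Q')\le\Phi(Q)$ on some permuted copy of the instance. For $\mathcal D\in\{\mathrm{FD},W\}$, a locally indistinguishable pair with $\mathcal D_{\rm all}(Q)\le\delta$ therefore proves $\omega_k^{\mathcal D}(\delta)\ge\mathcal D_{\rm all}(Q')$.

All remaining proofs are in the Appendix.

### 4.1 FD-based Evaluation

Define the moment matrix $M(P)=\mathbb E_{x\sim P}\binom1x\binom1x^{\top}$. Client $i$ reports
$$\varphi_i(P_i,Q)=\operatorname{tr}M(Q)+\inf_{E\succ0}\Bigl\{\frac2{\lambda_i}\operatorname{tr}E-\operatorname{tr}\bigl[M(P_i)\log\bigl(M(Q)+E\bigr)\bigr]\Bigr\}.\tag{3}$$
This is a convex program in the statistics already used to compute FD. It is a matrix cross-entropy in which the client may first add missing variance to the model, at a price inversely proportional to her weight.

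**Theorem 1.** *For the score (3), in every dimension and for all weights and client distributions,*
$$\Phi(Q)-\Phi(\widehat P)\ge\tfrac14\,\mathrm{FD}_{\rm all}(Q).$$
*If $\mathrm{FD}_{\rm all}(Q)\le\delta$ with $\delta\in(0,1]$, then also*
$$\Phi(Q)-\Phi(\widehat P)\le70\,\delta\log(ek/\delta).$$
*In that case, every $Q'$ with $\Phi(Q')\le\Phi(Q)$ satisfies $\mathrm{FD}_{\rm all}(Q')\le280\,\delta\log(ek/\delta)$.*

In particular, the minimizers of $\Phi$ are exactly the models with the pooled mean and covariance. The next theorem shows that no rule improves on (3) by more than a constant factor.

**Theorem 2.** *For every $k\ge4$ and $\delta\in(0,1]$, there are $k$ equally weighted clients and locally indistinguishable models $Q,Q'$, in some finite dimension, such that*
$$\mathrm{FD}_{\rm all}(Q)\le\delta,\qquad \mathrm{FD}_{\rm all}(Q')\ge c\min\{1,\delta\log(k/\delta)\}.$$
*Consequently, $\omega_k^{\rm FD}(\delta)=\Theta(\min\{1,\delta\log(k/\delta)\})$.*

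### 4.2 Wasserstein-based Evaluation

Here each client may transport her data before comparing it with the model. We average over geometrically spaced transport prices:
$$\varphi_i(P_i,Q)=\frac1T\sum_{j=1}^T\min_R\bigl\{4^j\,W(P_i,R)+\mathrm{KL}(R\|Q)\bigr\}.\tag{4}$$
A single price can be misled by heterogeneity at the corresponding spatial scale. The proof shows that these errors sum to at most $\log k$ over all scales.

**Theorem 3.** *On any metric space of diameter at most one, use the score (4) with an integer $T\ge1$. If $\Phi(Q')\le\Phi(Q)$, then*
$$W_{\rm all}(Q')^2\le\frac1T\Bigl(\log k+\frac{4^{T+1}}3\,W_{\rm all}(Q)\Bigr).$$

The resulting guarantee decays only logarithmically in $\delta$. Logarithmic decay is unavoidable.

**Theorem 4.** *For every $k\ge4$ and $\delta\in(0,1/4]$, there are $k$ equally weighted clients and locally indistinguishable models $Q,Q'$, in a finite-dimensional Euclidean unit ball, such that*
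$$W_{\rm all}(Q)\le\delta,\qquad W_{\rm all}(Q')\ge c\,(\log(1/\delta))^{-6}.$$

Applying Theorem 3 with half the Euclidean metric and $T=\lfloor\log_4(1/\delta)\rfloor$, we obtain
$$\frac{c}{\log^6(1/\delta)}\le\omega_k^W(\delta)\le C\sqrt{\frac{\log k}{\log(1/\delta)}}.$$

**Remark 1.** On the unit ball, $W^2\le W_2^2\le2W$. Hence for fixed $k\ge4$ the price for $W_2^2$ is also $(\log(1/\delta))^{-\Theta(1)}$, although FD is its Gaussian counterpart. A guarantee of the form $K\cdot\mathrm{opt}+\varepsilon$ is available for FD with $K=O(\log(k/\varepsilon))$. For Wasserstein distances it requires $K\ge\exp(\varepsilon^{-\Omega(1)})$.

### 4.3 Other Metrics

A bounded number of clients does not by itself make a dimension-free guarantee possible.

**Proposition 1.** *Let $\mathcal D(P,Q)=\|\mu_P-\mu_Q\|_\infty$ for distributions on $[0,1]^d$. For every $\delta>0$, there are a dimension $d$, two equally weighted clients and locally indistinguishable models with $\mathcal D_{\rm all}(Q)\le\delta$ and $\mathcal D_{\rm all}(Q')\ge1/2$.*

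## 5 Conclusion

With a suitable local score, plain averaging ranks models by centralized FD up to a logarithmic factor, and that factor is optimal. Averaging also gives a dimension-free guarantee for the Wasserstein distance, but the loss is necessarily exponentially larger.

We have not determined the exponent of the logarithm in the Wasserstein case, which lies between $1/2$ and $6$. Our lower bounds for FD and $W$ are worst-case over the dimension and do not cover two or three clients. The practical constants of these scores and their behavior under differential privacy remain to be studied.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *If $\mathbb E_Q\|x\|^2\le1$, then $\frac12\mathrm{FD}(P,Q)\le\beta(M(P),M(Q))\le\mathrm{FD}(P,Q)$.*

*Proof.* Write $M(P)=YY^\top$ and $M(Q)=ZZ^\top$, with rows $y_0,\dots,y_d$ and $z_0,\dots,z_d$. The rows $y_0,z_0$ are unit vectors. If $y_0=z_0$, the components of the other rows along $y_0$ are the means, and the orthogonal components factor the covariances. By (1), FD is therefore the minimum of $\|Y-Z\|_F^2$ subject to $y_0=z_0$. This gives the upper bound.

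Now take optimal unconstrained factors. Put $a=\|y_0-z_0\|$ and $b^2=\sum_{l\ge1}\|y_l-z_l\|^2$. A plane rotation taking $z_0$ to $y_0$ moves any vector $z$ by at most $a\|z\|$. Since $\sum_{l\ge1}\|z_l\|^2\le1$, rotating the rows of $Z$ gives $\mathrm{FD}\le(a+b)^2\le2(a^2+b^2)$. ∎

**Lemma 2.** *If $H\succ0$, $F\succeq0$, $0\preceq N\preceq H$ and $\kappa\ge1$, then*
$$\operatorname{tr}N[\log(H+F)-\log H]\le\kappa^{-1}\operatorname{tr}F+(\log\kappa)\operatorname{tr}N.$$

*Proof.* The derivative of the logarithm at $S$ is $\Lambda_S(F)=\int_0^\infty(S+sI)^{-1}F(S+sI)^{-1}ds$. This map preserves order, is self-adjoint for the trace pairing, and satisfies $\Lambda_S(S)=I$. For $S=H+\theta F$ we have $N\preceq S$ and $\theta F\preceq S$. Hence
$$\frac{d}{d\theta}\operatorname{tr}N\log(H+\theta F)\le\min\{\operatorname{tr}F,\ \theta^{-1}\operatorname{tr}N\}.$$
Integrate over $[0,1]$, splitting at $1/\kappa$. ∎

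For $A\succeq0$ and $S\succ0$, let $D(A\|S)=\operatorname{tr}(A\log A-A\log S-A+S)$.

**Lemma 3.** *For every $\tau\ge1$,*
$$\beta(A,S)\le D(A\|S)\le2(2+\log\tau)\,\beta(A,S)+\tau^{-1}\operatorname{tr}(A^2S^{-1}).$$

*Proof.* For $x\ge0$,
$$(\sqrt x-1)^2\le x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2\le(2+\log\tau)(\sqrt x-1)^2+x^2/\tau.$$
The first inequality follows from $\log y\ge1-1/y$ at $y=\sqrt x$. The second is Lemma 2.13 of Flammia and O'Donnell (2024). The third uses $\log x\le\log\tau+x/\tau$ and $(\sqrt x-1)^2\le x$ for $x\ge1$.

Let $(a_l,u_l)$ and $(s_m,v_m)$ be orthonormal eigenpairs of $A$ and $S$. Set $x=a_l/s_m$, multiply by $s_m\langle u_l,v_m\rangle^2$, and sum. The functions $(\sqrt x-1)^2$, $x\log x-x+1$ and $x^2$ give $\|A^{1/2}-S^{1/2}\|_F^2$, $D(A\|S)$ and $\operatorname{tr}(A^2S^{-1})$, respectively. Apply (2). ∎

To prove the theorem, put $X_i=\lambda_iM(P_i)$, $A=\sum_iX_i=M(\widehat P)$ and $B=M(Q)$. Note that $\operatorname{tr}A\le2$. Given $E_1,\dots,E_k\succ0$, write
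$$E=\sum_iE_i,\qquad S=B+E,\qquad L_i=\log S-\log(B+E_i).$$
Operator monotonicity of the logarithm gives $L_i\succeq0$. Rearranging (3),
$$\Gamma(Q):=\Phi(Q)+\operatorname{tr}(A\log A-A)=\inf_{E_1,\dots,E_k\succ0}\Bigl\{D(A\|S)+\operatorname{tr}E+\sum_i\operatorname{tr}X_iL_i\Bigr\}.\tag{5}$$

**Lower bound.** By Lemma 3, the triangle inequality and Lemma 1, the expression in braces is at least
$$\beta(A,S)+\beta(S,B)\ge\tfrac12\beta(A,B)\ge\tfrac14\mathrm{FD}_{\rm all}(Q).$$
This also shows that the scores are finite.

**Upper bound.** Suppose $\mathrm{FD}_{\rm all}(Q)\le\delta$, so that $\beta(A,B)\le\delta$. Let $Y_i=X_i^{1/2}$. Applying (1) to $Y=[Y_1,\dots,Y_k]$ gives blocks $Z_i$ with $\sum_iZ_iZ_i^\top=B$ and $\sum_i\|Y_i-Z_i\|_F^2\le\delta$.

Put $N_i=(Y_i-Z_i)(Y_i-Z_i)^\top$ and choose
$$E_i=N_i+\frac\delta4X_i+\iota I,\qquad\iota=\frac{\delta}{2k(d+1)}.$$
Then $\operatorname{tr}E\le2\delta$ and $X_i\preceq2Z_iZ_i^\top+2N_i$.

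Since $L_i\preceq\log S-\log(B+\iota I)$, Lemma 2 with $\kappa=1$ gives
$$\sum_i\operatorname{tr}Z_iZ_i^\top L_i\le\operatorname{tr}B[\log S-\log(B+\iota I)]\le2\delta.$$
Lemma 2 with $H=B+E_i$, $F=E-E_i$ and $\kappa=k$ gives
$$\sum_i\operatorname{tr}N_iL_i\le2\delta+\delta\log k.$$
Thus $\sum_i\operatorname{tr}X_iL_i\le8\delta+2\delta\log k$.

Next, $\beta(A,S)\le(\sqrt\delta+\sqrt{2\delta})^2\le6\delta$. Also $S\succeq\delta A/4$, so $A^{1/2}S^{-1}A^{1/2}\preceq(4/\delta)I$ and $\operatorname{tr}(A^2S^{-1})\le8/\delta$. Lemma 3 with $\tau=16/\delta^2$ yields
$$D(A\|S)\le24\delta\bigl(1+\log(4/\delta)\bigr)+\delta/2.$$
Substituting in (5),
$$\Gamma(Q)\le\delta\bigl(35+24\log(4/\delta)+2\log k\bigr)\le70\,\delta\log(ek/\delta).$$

Taking $Q=\widehat P$ and $\delta\to0$ gives $\Gamma(\widehat P)=0$. Hence $\Gamma(Q)=\Phi(Q)-\Phi(\widehat P)$, which proves the theorem. ∎

### A.2 Balanced Lists

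All three lower bounds use the same device. A *tuple* $(R_1,\dots,R_{k_0};G,B)$ consists of client distributions, a good model $G$ and a bad model $B$. With $\bar R$ the average of the $R_i$, its *good cost* is $\mathcal D(\bar R,G)$ and its *bad cost* is $\mathcal D(\bar R,B)$. Its *boundary* is
$$\frac1{k_0}\sum_i\bigl([R_i,B]-[R_i,G]\bigr),$$
a formal linear combination of symbols indexed by pairs of distributions. We write $(R;G,B)$ when all clients hold $R$.

A *list* is a finite family of tuples with positive rational weights. It is *balanced* if the weighted boundaries sum to zero. Its mean costs are the weighted averages of the costs.

**Lemma 4.** *Consider a balanced list with $k_0$ clients, mean good cost $g$ and mean bad cost $b$. Assume one of the following:*

- *$\mathcal D=\mathrm{FD}$ and all distributions have mean zero;*
- *$\mathcal D=W$ and all distributions are supported on unit vectors with nonnegative coordinates.*

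*Then for every $k\ge k_0$ and $\theta\in(0,1]$, there are $k$ equally weighted clients and locally indistinguishable models with $\mathcal D_{\rm all}(Q)\le\theta g$ and $\mathcal D_{\rm all}(Q')\ge\theta b/2$.*

*Proof.* Include all cyclic shifts of the client indices, and repeat tuples until all weights are equal. For each $i$, the multisets $\{(R_i^j,G^j)\}_j$ and $\{(R_i^j,B^j)\}_j$ then coincide.

Give tuple $j$ its own block of coordinates. Let $P_i$, $Q$ and $Q'$ be the uniform mixtures over $j$ of $R_i^j$, $G^j$ and $B^j$, each placed in block $j$. A bijection between the two multisets is a block permutation that fixes $P_i$ and maps $Q$ to $Q'$.

The centralized distances are $g$ and $b$. For FD, this holds because the means vanish and the covariances are block diagonal. For $W$, blockwise transport gives one inequality. For the other, distances are at most $\sqrt2$ within blocks and exactly $\sqrt2$ between blocks. Optimal Kantorovich potentials normalized to $[0,\sqrt2]$ therefore combine into one 1-Lipschitz function.

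Mixing two of these distributions with the point mass at the origin, keeping a fraction $\alpha$ of each, multiplies their distance by $\alpha$. Replicate each client $\lfloor k/k_0\rfloor$ times and give the remaining clients the origin. Mix the models accordingly, with $\alpha=k_0\lfloor k/k_0\rfloor/k\in[1/2,1]$. Finally, mix every distribution once more with $\alpha=\theta$. Both operations preserve local indistinguishability. ∎

### A.3 Proof of Theorem 2

Every positive semidefinite matrix of trace at most one is the covariance of a mean-zero distribution on the unit ball. Put half of each eigenvalue on each sign of its unit eigenvector, and put the remaining mass at the origin. Fixing one such choice for each matrix, we may build lists of matrices with cost $\beta$.

**The factor $\log k$.** Let $L=\lfloor\log_2k\rfloor$ and $k_0=2^L$. Index the standard basis by $x\in\{0,1\}^L$. For a prefix $w$, let $A_w$ be the average of $e_xe_x^\top$ over all $x$ extending $w$.

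For each nonempty prefix $w$ with parent $w^-$, include a tuple of weight $2^{-|w|}$. Its clients hold, in equal numbers, the matrices $A_x$ with $x$ extending $w$. Its models are $G=A_w$ and $B=A_{w^-}$. Its good cost is zero and its bad cost is $2-\sqrt2$.

The boundaries telescope to $2^{-L}\sum_x([A_x,A_\varnothing]-[A_x,A_x])$. Cancel this by including $(A_x;A_\varnothing,A_x)$ with weight $2^{-L}$ for each $x$. The total weight is $L+1$, so
$$g\le\frac2{L+1},\qquad b=\frac{(2-\sqrt2)L}{L+1}.$$
Lemma 4 with $\theta=\min\{1,\delta(L+1)/2\}$ gives the bound $c\min\{1,\delta\log k\}$. This proves the theorem when $\delta>1/16$.

**The factor $\log(1/\delta)$.** Assume $\delta\le1/16$, and let $n=\lfloor\delta^{-1/4}\rfloor\ge2$ and $k_0=4$. We first use one-dimensional (mean, variance) pairs. Pooling averages the first two moments, and the cost is $(\mu-\mu')^2+(\sqrt v-\sqrt{v'})^2$.

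Below, $(p,p')$ ranges over the $2n$ ordered pairs of adjacent integers in $\{0,\dots,n\}$. Weights are one unless specified. Define
$$\Theta(u,v)=\sum_{(p,p')}\bigl([(p',u),(p,v)]-[(p,u),(p,v)]\bigr).$$
For each $j=1,\dots,n-1$, include the following two families.

*(a) Tuples with total boundary $\Theta(j,j)-\Theta(j,j+1)$.*

- For $0<p<n$, take two clients $(p-1,j)$ and two clients $(p+1,j)$, with $G=(p,j+1)$, $B=(p,j)$ and weight two. The good cost is zero and the bad cost is at least $1/(4(j+1))$.
- For $p\in\{0,n\}$ with neighbor $p'$, take $((p',j);(p,j+1),(p,j))$. The good cost is at most two.
- For every $(p,p')$, take $((p,j);(p,j),(p,j+1))$. The good cost is zero.

*(b) Tuples with total boundary $\Theta(j,j+1)-\Theta(j+1,j+1)$.* Let $0\le p<n$ and $s\in\{0,1/n,\dots,1-1/n\}$. Put
$$Q_s=(p+s,\ j+1),\qquad V_s=\bigl(p+2s-\tfrac12,\ \ j+\tfrac34+2s(1-s)\bigr).$$
Include each of the following with weight four:
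$$\bigl((p,j),(p+1,j+1),V_s,V_s;\ Q_s,\ Q_{s+1/n}\bigr),$$
$$\bigl((p+1,j),(p,j+1),V_s,V_s;\ Q_{s+1/n},\ Q_s\bigr).$$
In both tuples the pooled moments are those of $Q_s$, so the good costs are $0$ and $n^{-2}$. The terms involving $V_s$ cancel. Telescoping in $s$ and summing over $p$ gives the stated boundary.

Summing (a) and (b) over $j$ leaves $\Theta(1,1)-\Theta(n,n)$. To cancel it, include for every $(p,p')$ the tuples
$$((p',1);(p,1),(p',1))\qquad\text{and}\qquad((p',n);(p',n),(p,n)).$$
Their good costs are one and zero. The list is now balanced. Its total weight is of order $n^3$, its total good cost is at most $10n$, and its total bad cost is at least $cn\log n$.

All second moments are at most $4n^2$. Scale the line by $1/(2n)$, and replace each pair by half its $2\times2$ moment matrix. This map commutes with pooling and produces traces at most one. By Lemma 1, it multiplies each cost by a factor between $1/(16n^2)$ and $1/(8n^2)$. Therefore
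$$g\le Cn^{-4},\qquad b\ge cn^{-4}\log n,$$
where we may take $C\ge1$. Lemma 4 with $\theta=\delta n^4/C$ gives the bound $c\,\delta\log(1/\delta)$.

The better of the two constructions gives the claimed instance. The matching upper bound on $\omega_k^{\rm FD}$ follows from Theorem 1 and $\mathrm{FD}\le4$. ∎

### A.4 Proof of Theorem 3

For distributions $R_1,\dots,R_k$, write
$$\bar R=\sum_i\lambda_iR_i,\qquad w=\sum_i\lambda_iW(P_i,R_i),\qquad I=\sum_i\lambda_i\mathrm{KL}(R_i\|\bar R).$$
Convexity gives $W(\widehat P,\bar R)\le w$. Define
$$J(t)=\inf_{R_1,\dots,R_k}(tw+I),\qquad \Psi_t(Q)=\sum_i\lambda_i\min_R\{tW(P_i,R)+\mathrm{KL}(R\|Q)\}.$$
Taking $R_i=P_i$ shows that $0\le J(t)\le\sum_i\lambda_i\log(1/\lambda_i)\le\log k$. We claim that, for $t\ge4$,
$$J(t/2)+W_{\rm all}(Q)^2\le\Psi_t(Q)\le J(2t)+t\,W_{\rm all}(Q).\tag{6}$$

For the left inequality, use the identity $\sum_i\lambda_i\mathrm{KL}(R_i\|Q)=I+\mathrm{KL}(\bar R\|Q)$. Pinsker's inequality and $W\le\mathrm{TV}\le1$ give
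$$tw+I+\mathrm{KL}(\bar R\|Q)\ge J(t/2)+2W(\widehat P,\bar R)^2+2W(\bar R,Q)^2\ge J(t/2)+W_{\rm all}(Q)^2.$$

For the right inequality, take any $R_1,\dots,R_k$. Let $K$ be the Markov kernel of an optimal transport from $\bar R$ to $Q$. Data processing gives $\mathrm{KL}(R_iK\|Q)\le\mathrm{KL}(R_i\|\bar R)$. Moreover,
$$\sum_i\lambda_iW(P_i,R_iK)\le w+W(\bar R,Q)\le2w+W_{\rm all}(Q).$$
Use $R_iK$ in the $i$-th minimum and optimize over the $R_i$. This proves (6).

Apply the left inequality to $Q'$ and the right inequality to $Q$ at $t=4,4^2,\dots,4^T$. If $\Phi(Q')\le\Phi(Q)$, then
$$T\,W_{\rm all}(Q')^2\le\sum_{j=1}^T\bigl(J(2\cdot4^j)-J(2\cdot4^{j-1})\bigr)+\frac{4^{T+1}}3W_{\rm all}(Q).$$
The sum telescopes to at most $\log k$. ∎

### A.5 Proof of Theorem 4

Fix an integer $T\ge2$ and set
$$r=T2^T,\qquad q=8T,\qquad m=qr,\qquad N=4^T.$$
We construct a random dataset $R$ and models $Q_0,\dots,Q_n$. The first model is very close to $R$ and the last is far from it on average. Yet each $Q_t$ with $t\ge1$ is a conditional mean of $R$, given information that includes $Q_{t-1}$. We then express each of these conditional means through four-client tuples.

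**Step 1: concentrating a small error on a rare event.**

**Lemma 5.** *There are random integers $x,y_0,\dots,y_n\in[-m,m]$, with $n\le2T^2$ and rational joint probabilities, such that:*

1. *$\mathbb E[x\mid y_{t-1},y_t]=y_t$ for $1\le t\le n$;*
2. *$|x-y_0|\le T$, $|x-y_t|\le r$ and $|y_t-y_{t-1}|\le r$;*
3. *$\Pr(|x-y_n|=r)\ge4^{-T}/8$.*

*Proof.* We first construct a process $a_t\in[0,r]$ with $a_0=T$. Its increments lie in $\{0,\pm s_t\}$ for deterministic integers $s_t$, and it satisfies
$$\mathbb E[a_t\mathbf 1_{a_t>a_{t-1}}]=\mathbb E[a_t\mathbf 1_{a_t<a_{t-1}}].\tag{7}$$

There are $T$ stages, with step sizes $s=1,2,\dots,2^{T-1}$. At the start of a stage, the process equals $Ts$ with some probability $p$. Otherwise it is zero and stays there. From $Ts$, with probability $(T-1)/(4T)$ it is assigned to climb to $2Ts$. Otherwise it is assigned to descend to zero. Both motions use steps of size $s$, scheduled as follows.

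Define the *load* of a step as the probability of taking it times the value at which it ends. The total loads of the climbing and descending steps are
$$p\,\frac{T-1}{4T}\cdot\frac{T(3T+1)s}2\qquad\text{and}\qquad p\,\frac{3T+1}{4T}\cdot\frac{T(T-1)s}2,$$
and these are equal. Partition an interval of this length into consecutive pieces according to the $T$ climbing loads. Partition it again according to the $T-1$ nonzero descending loads.

Use one round for each cell of the common refinement. A path takes each of its steps in one of the cells of that step's piece, chosen with probability proportional to length. Both sides of (7) then equal the length of the cell. One final round takes descending paths from $s$ to zero, and both sides of (7) vanish in that round.

Each stage has at most $2T$ rounds. Hence $n\le2T^2$, $\sum_ts_t\le2r$, and
$$\Pr(a_n=r)=\Bigl(\frac{T-1}{4T}\Bigr)^T\ge4^{-T}/4.$$

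Independently, draw a uniform sign $\sigma$ and a uniform integer $x\in[-m,m]$. Put $\hat y_t=x-\sigma a_t$. Call time $t$ *live* if $|\hat y_t|\le m-r-\sum_{u\le t}s_u$. Set $y_t=\hat y_t$ at live times and $y_t=x$ otherwise. If $t$ is live, so is $t-1$. Property 2 follows.

Conditional on a live value of $\hat y_t$, the pair $(\sigma,a)$ has its unconditional law, because $x$ is uniform. By (7) and the symmetry of $\sigma$, the variable $\sigma a_t$ has mean zero given $\sigma(a_t-a_{t-1})=\hat y_{t-1}-\hat y_t$. At times that are not live, $x-y_t=0$. This proves property 1.

All times are live if $|x|\le m-4r$. This event is independent of $a$ and has probability at least $1/2$, which proves property 3. ∎

By property 1, $x-y_t$ is orthogonal to $y_t-y_{t-1}$. Induction therefore gives
$$\mathbb E(x-y_t)^2\le T^2,\qquad\mathbb E(y_t-y_{t-1})^2\le T^2.\tag{8}$$

**Step 2: passing to distributions.** On the grid $Z_1=\{-m,\dots,m\}/m$, define
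$$\nu_y(z)=\frac{1+yz/(2m)}{2m+1},\qquad |y|\le m.$$
This family is affine in $y$. The means of $\nu_x$ and $\nu_y$ differ by at least $|x-y|/(6m)$. Their distribution functions differ by at most $|x-y|/(2(2m+1))$, and every atom has mass at least $1/(2(2m+1))$. For integers $x,y$, the monotone coupling therefore moves each point by at most $|x-y|/m$.

Give $Z=Z_1^N$ the metric $\rho(z,z')=\frac12\|z-z'\|_\infty$, which has diameter one. The product measures $\nu_{\mathbf y}=\bigotimes_{l\le N}\nu_{\mathbf y(l)}$ satisfy
$$\frac{\|\mathbf x-\mathbf y\|_\infty}{12m}\le W(\nu_{\mathbf x},\nu_{\mathbf y})\le\frac{\|\mathbf x-\mathbf y\|_\infty}{2m}.$$

Take $N$ independent copies of the variables in Lemma 5, and let $R=\nu_{\mathbf x}$ and $Q_t=\nu_{\mathbf y_t}$. Some coordinate has final error $r$ with probability at least $1-e^{-1/8}>1/9$. Together with independence and affinity, this gives
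$$\mathbb E[R\mid\mathbf y_{t-1},\mathbf y_t]=Q_t,\qquad W(R,Q_0)\le2^{-T},\qquad\mathbb E\,W(R,Q_n)\ge\frac1{864T}.\tag{9}$$

We also need control of density ratios. Given all the variables, draw $z\sim Q_t$. Let $X$ be either $R(z)/Q_t(z)$ or $Q_{t-1}(z)/Q_t(z)$. It is a product of $N$ independent factors $1+\xi$. By Lemma 5 and (8), these satisfy $\mathbb E\xi=0$, $|\xi|\le1/q$ and $\mathbb E\xi^2\le T^2/m^2$.

Taylor's theorem gives $(1+\xi)^{\pm q}\le1\pm q\xi+12q^2\xi^2$. Since $Nq^2T^2=m^2$, it follows that $\mathbb EX^{\pm q}\le e^{12}$. Also,
$$(|X-1|-\tfrac13)_+\le(3/4)^{q-1}(X^q+X^{-q}).$$
Consequently,
$$\mathbb EX^2=O(1),\qquad\mathbb E(|X-1|-\tfrac13)_+=O(2^{-T}).\tag{10}$$

**Step 3: a balanced list with four clients.** We use two conventions. Including a random tuple means including each outcome with its weight multiplied by its probability. A signed measure of total mass one, when used as a client, is replaced by its normalized positive part. This replacement changes it in total variation by exactly its negative mass.

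Fix $t\ge1$ and condition on $(\mathbf y_{t-1},\mathbf y_t)$. Write $P=Q_t$, and let $R^{(\ell)}$ be the average of $2^\ell$ conditionally independent copies of $R$. With $J=3T^2$, define
$$H_j=P+\Bigl(\frac{2T}{2T+1}\Bigr)^j(Q_{t-1}-P)\quad(0\le j\le J),\qquad H_{J+1}=P.$$

Fix $j\le J$ and put $v=(P-H_{j+1})/(2T)$. For $j<J$ we have $H_{j+1}-v=H_j$. For $j=J$, the two sides differ by at most $e^{-T}$ in total variation. Set
$$U_\ell=R^{(\ell)}-2\ell v,\qquad\Delta(U)=[U,H_j]-[U,H_{j+1}].$$

For $0\le\ell<T$, take conditionally independent copies $U,U'$ of $U_\ell$, and put
$$V=2H_{j+1}-\tfrac12(U+U'),\qquad U''=\tfrac12(U+U')-2v.$$
Then $U''$ is distributed as $U_{\ell+1}$. Include each of
$$(U,U',V,V;\ H_{j+1},H_j),\qquad(V,V,U'',U'';\ H_j,H_{j+1})$$
with weight two. Their signed client averages are $H_{j+1}$ and $H_{j+1}-v$. Their boundaries sum to $\mathbb E\Delta(U_\ell)-\mathbb E\Delta(U_{\ell+1})$.

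Also include $(U_T;H_{j+1},H_j)$ with weight one. The total boundary for this $j$ is now $\mathbb E\Delta(R)$. Summing over $j$, averaging over the conditioning and summing over $t$ leaves $\mathbb E([R,Q_0]-[R,Q_n])$. Including $(R;Q_0,Q_n)$ with weight one balances the list.

The total weight is $O(T^5)$. By (9), the mean bad cost is therefore at least $cT^{-6}$.

To bound the good costs, note that every signed client measure $S$ above satisfies, pointwise and for some $\ell$,
$$|S-P|\le|R^{(\ell)}-P|+2|Q_{t-1}-P|.$$
Its negative part is therefore at most
$$\bigl(|R^{(\ell)}-P|-P/3\bigr)_++2\bigl(|Q_{t-1}-P|-P/3\bigr)_+.$$
By Jensen's inequality and (10), its expected negative mass is $O(2^{-T})$.

Moreover, $U_T-H_{j+1}=R^{(T)}-P$. By (9), (10) and Cauchy–Schwarz, this has expected total variation $O(2^{-T/2})$. The last tuple has good cost at most $2^{-T}$. Since $W\le\mathrm{TV}$, every random tuple has expected good cost $O(2^{-T/2})$. The mean good cost satisfies the same bound.

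**Step 4: Euclidean features.** Fix $z_0\in Z$. Let $\Omega_z$ be the family of edge sets in the complete graph on $Z$ whose set of odd-degree vertices is $\{z_0\}\triangle\{z\}$. For two edge sets, let $h$ be the total $\rho$-length of their symmetric difference.

For $z\ne z'$, toggling the edge $zz'$ is a bijection $\Omega_z\to\Omega_{z'}$ with $h=\rho(z,z')$. Conversely, the symmetric difference of any member of $\Omega_z$ and any member of $\Omega_{z'}$ contains a path from $z$ to $z'$. Hence $h\ge\rho(z,z')$.

For each edge $zz'$, choose two nonnegative unit vectors in $\mathbb R^2$ with inner product $e^{-\rho(z,z')}$, representing its absence and presence. Map an edge set to the tensor product of its vectors. The images are nonnegative unit vectors at distance $\sqrt{2-2e^{-h}}$, which lies between $\min\{h,1\}$ and $\sqrt{2h}$.

Let $K$ send $z$ to the uniform distribution on the image of $\Omega_z$. For distributions $\nu,\nu'$ on $Z$, the preceding bounds and Jensen's inequality give
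$$W_\rho(\nu,\nu')\le W_{\rm Euclid}(\nu K,\nu'K)\le\sqrt{2W_\rho(\nu,\nu')}.$$
The map $K$ commutes with pooling. It therefore produces a balanced Euclidean list with $g=O(2^{-T/4})$ and $b\ge cT^{-6}$. Choose $T=\lceil C\log(1/\delta)\rceil$ with $C$ large enough that $g\le\delta$, and apply Lemma 4 with $\theta=1$. ∎

### A.6 Proof of Proposition 1

Identify numbers with point masses, and take $h=1/(2n)\le\delta$ for an integer $n$. Fix $s\in\{0,h,\dots,\frac12-h\}$ and write $\Delta(a)=[a,s]-[a,s+h]$. For each multiple $a$ of $h$ with $0\le a<s$, include the two-client tuples
$$(a,\,2s-a;\ s+h,\,s),\qquad(a+h,\,2s-a;\ s,\,s+h)$$
with weight two. Their boundaries sum to $\Delta(a)-\Delta(a+h)$. Adding $(s;s+h,s)$ gives total boundary $\Delta(0)$.

Summing over $s$ leaves $[0,0]-[0,\frac12]$, which the tuple $(0;0,\frac12)$ cancels. Every good cost is at most $h$, and one bad cost equals $1/2$.

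Symmetrize the client indices and equalize the weights as in Lemma 4. Let each client and each model be the point whose $j$-th coordinate is its entry in tuple $j$. The bijections from that proof make the models locally indistinguishable. Their centralized distances are the maxima of the respective costs, which are at most $\delta$ and at least $1/2$. ∎
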